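# Kullback versus Frobenius loss for banded Cholesky estimators: a threshold in the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators that band the Cholesky factor of a precision matrix satisfy Kullback risk bounds in any dimension. We ask whether these bounds carry over to matrix norms when the eigenvalues of the target lie in $[1/\gamma,\gamma]$. We prove that the squared Frobenius loss is dominated by the Kullback loss, uniformly in the dimension and in the row bandwidths, if and only if $\gamma<1+\sqrt2$. Below this threshold, the procedure ChoSelect satisfies a Frobenius oracle inequality with many more variables than observations. For a constant bandwidth $k$ and any $\gamma$, we give sharp bounds on all the eigenvalues of the banded approximation. Its worst-case operator norm is of exact order $k^{(4/\pi)\arctan\gamma-1}$. Above the threshold, banding is rate-suboptimal on rough ellipsoids and can be inconsistent for every deterministic choice of $k$.

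**AMS 2000 subject classifications:** Primary 62H12; secondary 15A60, 47A12.

**Keywords and phrases:** Precision matrix, banding, Cholesky decomposition, Kullback loss, Frobenius norm, triangular truncation.

## 1. Introduction

When the coordinates of a Gaussian vector are ordered, its precision matrix $\Omega$ can be estimated by regressing each coordinate on its closest predecessors. This is the banding method of Wu and Pourahmadi [14] and Bickel and Levina [1]. Verzelen [11] lets the bandwidth vary from row to row and selects it by penalized likelihood. His procedure, ChoSelect, satisfies a Kullback oracle inequality for any number $p$ of variables.

The Frobenius bounds for ChoSelect are much more restrictive. Section 4 of the technical appendix [12] derives them from a Taylor expansion, which requires the *total* Kullback loss to go to zero. With $n$ observations, this forces $p=o(n)$. The obstacle is that a large eigenvalue $\lambda$ of an estimator costs about $\lambda$ in Kullback loss but $\lambda^2$ in squared Frobenius loss. The simulations in Section 1 of [12] also rank the procedures differently under the Kullback loss and under matrix norms. This raises the following question. *Can banding a well-conditioned matrix create enough large eigenvalues to separate the two losses?*

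Earlier work mostly avoids the issue. The norm bounds of Bickel and Levina [1] and the minimax theory of Liu and Ren [8] assume that the rows of the Cholesky factor have decaying $l_1$ tails. The estimators of [8] also truncate singular values. Schäfer, Katzfuss and Owhadi [10] compare the two losses for approximations whose total error is small.

The closest result concerns stationary processes, for which the regression coefficients are those of an orthogonal polynomial on the unit circle. For spectral densities between $1$ and $\kappa>2$, Denisov [4] places the worst squared sup norm of the $k$-th polynomial between the orders $k^{1-L\kappa^{-1/4}}$ and $k^{1-1/(L\kappa)}$. The upper bound is due to Nazarov. Thus large eigenvalues do occur, but the two exponents do not match and the upper bound needs stationarity.

In this paper, we answer the question without any assumption of decay or stationarity. The Kullback loss controls the Frobenius loss exactly when the bound on the condition number is smaller than $3+2\sqrt2\approx5.83$. The positive part holds for arbitrary, data-driven row bandwidths. For a constant bandwidth, we find the exact price of converting one loss into the other at every condition number. To our knowledge, both the threshold and the exponents are new.

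Section 2 sets the notations. Section 3 treats row-dependent bandwidths, and Section 4 treats constant ones. Section 5 discusses the scope of the results. The proofs are in Sections 6 and 7.

## 2. Preliminaries

### 2.1. Ordered models

We observe $n$ independent copies of $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with uncentered empirical covariance $\widehat\Sigma$. Write $\Omega=\Sigma^{-1}=T^*S^{-1}T$, where $T$ is lower triangular with unit diagonal and $S=\mathrm{diag}(s_i)$.

An *ordered model* $m$ gives each row a window $m_i=\{i-k_i,\dots,i-1\}$, with $0\le k_i<i$. We set $|m|=\sum_ik_i$. The collection $\mathcal M^d_{\rm ord}$ contains the models with $\max_ik_i\le d$.

Row $i$ of $T_m$ holds the coefficients of the residual $X_i-\mathbb E[X_i|X_{m_i}]$, and the diagonal matrix $S_m$ holds the residual variances. Then $\Omega_m=T_m^*S_m^{-1}T_m$ minimizes the Kullback divergence $\mathcal K(\Omega;\cdot)$ over the model. The same regressions computed from $\widehat\Sigma$ give the maximum likelihood estimator $\widehat\Omega_m$.

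When $k_i=k\wedge(i-1)$, we write $\Omega_k$ and $\widehat\Omega_k$. The matrix $\Omega_k^{-1}$ is the maximum entropy band extension of Dym and Gohberg [5].

Let $f(x)=x-1-\log x$. For $\Omega'=T'^*S'^{-1}T'$, set $D=T'-T$ and let $\lambda_j$ be the eigenvalues of $\Sigma^{1/2}\Omega'\Sigma^{1/2}$. Then

$$2\mathcal K(\Omega;\Omega')=\sum_jf(\lambda_j)=\sum_i\Big[f\Big(\frac{s_i}{s_i'}\Big)+\frac{(D\Sigma D^*)[i,i]}{s_i'}\Big].\tag{1}$$

We shall use the elementary bound

$$f(x)\ge\psi(|x-1|)/4,\qquad\text{where }\psi(x):=x\wedge x^2.\tag{2}$$

### 2.2. Notations

The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$. The Schatten norm $\|A\|_4$ is defined by $\|A\|_4^2=\|AA^*\|_F$. We write $\operatorname{Re}A=(A+A^*)/2$, and $\bar A$ for the entrywise conjugate. The eigenvalues of a Hermitian matrix are $\varphi_1\ge\varphi_2\ge\cdots$. The letter $L$ stands for a positive constant that depends only on its subscripts and may change between lines.

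As in [11], $\mathcal B_{\rm op}(\gamma)$ is the set of real symmetric matrices with spectrum in $[1/\gamma,\gamma]$, where $\gamma>1$. On this set, $s_i\in[1/\gamma,\gamma]$ and $\|T\|\le\gamma$. The ellipsoid $\mathcal E(s,R)$ is defined by $\sum_{j\ge1}j^{2s}T[i,i-j]^2\le R^2$ for all $i$. Finally, we set

$$\theta=\frac4\pi\arctan\gamma-1,\qquad\alpha=\frac{\pi\theta}2,\qquad\rho=\sin\alpha=\frac{\gamma^2-1}{\gamma^2+1},\qquad\tau=\tan\alpha .$$

The three conditions $\gamma<1+\sqrt2$, $\theta<1/2$ and $\sqrt2\rho<1$ are equivalent.

## 3. Adaptive banding

### 3.1. Main result

**Theorem 3.1.** *Let $\gamma>1$. There exists a constant $L_\gamma$ such that*

$$\|\Omega_m-\Omega\|_F^2\le L_\gamma\,\mathcal K(\Omega;\Omega_m)\tag{3}$$

*for every $p$, every $\Omega\in\mathcal B_{\rm op}(\gamma)$ and every ordered model $m$, if and only if $\gamma<1+\sqrt2$.*

**Remark 3.1.** For general parent sets, (3) fails for every $\gamma>1$. Let $H$ be a $q\times q$ orthogonal matrix with entries $\pm q^{-1/2}$, at least half of them positive. Take

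$$\Sigma=\frac1{\cos\alpha}\begin{pmatrix}I&\rho H^*\\ \rho H&I\end{pmatrix},$$

and regress $X_{q+i}$ on $\{X_j:H[i,j]>0\}$. The coefficients are the positive entries of $\rho H$, so $\|T_m\|\ge\rho\sqrt q/2$. Hence $\|\Omega_m\|\ge\rho^2q/(4\gamma)$, whereas $\mathcal K(\Omega;\Omega_m)\le L_\gamma q$.

The comparison (3) extends to the estimators, simultaneously over all models.

**Theorem 3.2.** *Let $\gamma<1+\sqrt2$. There exists $\eta(\gamma)>0$ with the following property. Assume that $d\ge1$ and*

$$[d+\log(np)]\log^2(2d)\le\eta(\gamma)\,n.\tag{4}$$

*Then, for any $\Omega\in\mathcal B_{\rm op}(\gamma)$, with probability at least $1-2(np)^{-6}$,*

$$\|\widehat\Omega_m-\Omega\|_F^2\le L_\gamma\,\mathcal K(\Omega;\widehat\Omega_m)\qquad\text{for all }m\in\mathcal M^d_{\rm ord}.\tag{5}$$

*Moreover, any data-driven $\widehat m\in\mathcal M^d_{\rm ord}$ satisfies*

$$\mathbb E\|\widehat\Omega_{\widehat m}-\Omega\|_F^2\le L_\gamma\big\{\mathbb E[\mathcal K(\Omega;\widehat\Omega_{\widehat m})]+1/n\big\}.\tag{6}$$

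### 3.2. Oracle inequality

Fix $K>1$. In each row, ChoSelect chooses $k_i\le d$ by minimizing $\log\widehat s_{i,m_i}+Kk_i/(n-k_i)$, where $\widehat s_{i,m_i}$ is the empirical residual variance. Call the resulting estimator $\widetilde\Omega$.

**Corollary 3.3.** *Let $\gamma<1+\sqrt2$, $d=\lfloor n/\log^3n\rfloor$, $\log p\le d$ and $n\ge n_0(K,\gamma)$. For any $\Omega\in\mathcal B_{\rm op}(\gamma)$,*

$$\mathbb E\|\widetilde\Omega-\Omega\|_F^2\le L_{K,\gamma}\inf_{m\in\mathcal M^d_{\rm ord}}\Big[\mathcal K(\Omega;\Omega_m)+\frac{p+|m|}n\Big].$$

*For all $s,R>0$, this risk is at most $L_{K,\gamma,s,R}\;p\,n^{-2s/(2s+1)}$ on $\mathcal E(s,R)\cap\mathcal B_{\rm op}(\gamma)$.*

**Remark 3.2.** The condition $p=o(n)$ of [12] is replaced by $\log p\lesssim n/\log^3n$. No eigenvalue is truncated, and the estimator does not use $\gamma$.

**Remark 3.3.** For $\gamma\ge1+\sqrt2$, (5) fails even at the model selected by ChoSelect. Fix $p$, $d$ and $\Omega$, and let $n\to\infty$. In each row, the selected window eventually minimizes the population residual variance, so $\widetilde\Omega\to\Omega_d$ almost surely. By Corollary 4.3 below, the limiting ratio of the two losses is unbounded over $d$, $p$ and $\Omega$.

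## 4. Constant bandwidth

### 4.1. Eigenvalues of the banded approximation

We now allow any $\gamma>1$. Define

$$\Lambda(x)=\begin{cases}1&\text{if }\gamma<1+\sqrt2,\\ \log(2+x)&\text{if }\gamma=1+\sqrt2,\\ (1+x)^{2\theta-1}&\text{if }\gamma>1+\sqrt2.\end{cases}$$

**Theorem 4.1.** *Let $\Omega\in\mathcal B_{\rm op}(\gamma)$, $k\ge1$ and $\mathcal K_k=\mathcal K(\Omega;\Omega_k)$. For every $1\le j\le p$,*

$$\varphi_j(\Omega_k)\le L_\gamma\Big[1+\Big(k\wedge\frac{\mathcal K_k}j\Big)\Big]^\theta.\tag{7}$$

*Consequently,*

$$\|\Omega_k-\Omega\|_F^2\le L_\gamma\,\mathcal K_k\,\Lambda(k\wedge\mathcal K_k).\tag{8}$$

The next proposition shows that both bounds are attained. Its parameter $g$ spreads the Kullback loss over many rows.

**Proposition 4.2.** *Let $\ell,g,k$ be positive integers with $8\ell g\le k$. There exists $\Omega\in\mathcal B_{\rm op}(\gamma)$ of size $2k$ such that*

$$\mathcal K_k\le L_\gamma\ell,\qquad\max_i\sum_{j<i}T[i,j]^2\le\frac{L_\gamma}g,\qquad\varphi_j(\Omega_k)\ge\frac1{L_\gamma}\Big(\frac\ell j\Big)^\theta\ \text{ for }j\le\ell.$$

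*If $\ell\ge\ell_0(\gamma)$, it also satisfies*

$$\|\Omega_k-\Omega\|_F^2\ge\sum_j(\varphi_j(\Omega_k)-\gamma)_+^2\ge\ell\Lambda(\ell)/L_\gamma.\tag{9}$$

Take $g=1$ and $\ell=\lfloor k/8\rfloor$, and pad this matrix with an identity block. Together with Theorem 4.1, this gives the following corollary, which contains the necessity part of Theorem 3.1.

**Corollary 4.3.** *Let $k\ge k_0(\gamma)$ and $p\ge2k$. Up to constants depending only on $\gamma$,*

$$\sup_{\Omega\in\mathcal B_{\rm op}(\gamma)}\|\Omega_k\|\asymp k^\theta,\qquad\sup_{\Omega\in\mathcal B_{\rm op}(\gamma),\ \Omega\ne\Omega_k}\frac{\|\Omega_k-\Omega\|_F^2}{\mathcal K(\Omega;\Omega_k)}\asymp\Lambda(k).$$

**Remark 4.1.** The operator norm is unbounded for every $\gamma>1$. For instance, $\theta\approx0.41$ when $\gamma=2$. So Theorem 3.1 cannot be proved by showing that banding preserves conditioning. Below the threshold, large eigenvalues exist but are too few to dominate the Frobenius norm.

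### 4.2. Rates over ellipsoids

Consider the risk of the best deterministic bandwidth,

$$\mathcal R_n=\min_{0\le k\le n-3}\ \sup_{\Omega\in\mathcal E(s,R)\cap\mathcal B_{\rm op}(\gamma)}\frac1p\,\mathbb E\|\widehat\Omega_k-\Omega\|_F^2 .$$

**Theorem 4.4.** *Fix $0<s<1/2$, $R>0$ and $\gamma>1$. For $n$ large enough and $p\ge2n$, the following holds with constants depending only on $(s,R,\gamma)$.*

1. *If $\gamma<1+\sqrt2$ and $\log p\le n/\log^3n$, then $\mathcal R_n\asymp n^{-2s/(2s+1)}$.*
2. *If $\gamma=1+\sqrt2$, then $\mathcal R_n\gtrsim n^{-2s/(2s+1)}(\log n)^{1/(2s+1)}$.*
3. *If $\gamma>1+\sqrt2$, then $\mathcal R_n\gtrsim n^{-2s'/(2s'+1)}$, where $s'=\big(\tfrac12-\theta(1-2s)\big)_+<s$.*

**Remark 4.2.** When $s\le\frac12-\frac1{4\theta}$, we have $s'=0$, so no sequence of bandwidths is uniformly consistent. On the same class, a bandwidth of order $n^{1/(2s+1)}$ has Kullback risk $O(n^{-2s/(2s+1)})$ per variable.

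## 5. Discussion

If $\gamma$ is known, the loss in Theorem 4.4 can be avoided by leaving the banded model. Let $A$ be positive definite, and let $A^\circ$ be its Frobenius projection onto the convex set $\mathcal B_{\rm op}(\gamma)$. Split $A-\Omega=A_0+A_1$ according to whether the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$ are at most $2$ or larger. Then $A_1\succeq0$, and (2) gives $\|A_0\|_F^2+\operatorname{tr}A_1\le L_\gamma\mathcal K(\Omega;A)$. The projection inequality yields

$$\|A^\circ-\Omega\|_F^2\le\operatorname{tr}[(A-\Omega)(A^\circ-\Omega)]\le\|A_0\|_F\|A^\circ-\Omega\|_F+\gamma\operatorname{tr}A_1.$$

Hence $\|A^\circ-\Omega\|_F^2\le L_\gamma\mathcal K(\Omega;A)$. The rate $n^{-2s/(2s+1)}$ is therefore attainable for every $\gamma$, and the suboptimality is due to banding itself.

Three points remain open. We prove the sharp bounds (7) and (8) only for a constant bandwidth. Cases 2 and 3 of Theorem 4.4 are lower bounds for deterministic bandwidths, and we do not claim matching upper bounds. We also do not know whether the factor $\log^2(2d)$ in (4) is needed.

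## 6. Proofs of the upper bounds

### 6.1. Main lemmas

Let $V_1,\dots,V_p$ be subspaces of $\mathbb R^p$, any two of which are nested. We call *truncation* the map $\Pi$ that projects row $i$ of a real matrix orthogonally onto $V_i$, for each $i$.

The constant $\sqrt2$ below is the known norm of triangular truncation on the Schatten class of order 4 (see Neuwirth and Ricard [9]). Trace arguments of this kind go back to Gohberg and Krein [6].

**Lemma 6.1.** *Any truncation satisfies $\|\Pi A\|_4\le\sqrt2\|A\|_4$ and $\|\Pi A\|_4^2\le\sqrt2\|A\|\,\|\Pi A\|_F$.*

*Proof.* Set $Y=\Pi A$, $C=YA^*$ and $N=C-YY^*=Y(A-Y)^*$. Since $N[i,j]=0$ whenever $V_i\subset V_j$, we have $\operatorname{tr}N^2=0$. Hence the symmetric and antisymmetric parts of $N$ have the same Frobenius norm. The antisymmetric part of $N$ is that of $C$, so

$$\|YY^*\|_F\le\|\operatorname{Re}C\|_F+\|C-\operatorname{Re}C\|_F\le\sqrt2\|C\|_F.$$

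Finally, $\|C\|_F$ is at most both $\|Y\|_4\|A\|_4$ and $\|Y\|_F\|A\|$. □

Fix an ordered model $m$. The masks $\mathsf P_-$, $\mathsf P_0$ and $\mathsf P_+$ keep the entries $(i,j)$ with $j<i-k_i$, $j\in m_i$ and $j\ge i$, respectively. They sum to the identity, and $\mathsf P_\pm$ are truncations. Thus $\|\mathsf P_0A\|_4\le4\|A\|_4$.

The next lemma uses a contraction argument, as does the method of Bernstein and Nazarov in [4]. To reach the exact threshold, we apply it to the two sides of the window.

**Lemma 6.2.** *Let $\gamma<1+\sqrt2$ and $\Sigma\in\mathcal B_{\rm op}(\gamma)$. If $F=\mathsf P_0F$, then $\|F\|_4\le L_\gamma\|\mathsf P_0(F\Sigma)\|_4$.*

*Proof.* Set $Y=\mathsf P_0(F\Sigma)$, $N_\pm=\mathsf P_\pm(F\Sigma)$ and $U_\pm=N_\pm\Omega^{1/2}$. Then

$$F\Sigma^{1/2}=Y\Omega^{1/2}+U_-+U_+.\tag{10}$$

Let $\Pi_-$ be the truncation whose $i$-th subspace is $\{x\Omega^{1/2}:x_j=0\text{ for }j\ge i-k_i\}$. It fixes $U_-$. Since $\langle a\Sigma^{1/2},x\Omega^{1/2}\rangle=\langle a,x\rangle$, it annihilates $A\Sigma^{1/2}$ whenever $\mathsf P_-A=0$.

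Apply this to $A=F-cN_+$ with $c=2/(\gamma+\gamma^{-1})$. By (10),

$$U_-=-\Pi_-\big[Y\Omega^{1/2}+U_+(I-c\Sigma)\big].$$

As $\|I-c\Sigma\|\le\rho$, Lemma 6.1 gives

$$\|U_-\|_4\le\sqrt{2\gamma}\,\|Y\|_4+\sqrt2\rho\,\|U_+\|_4.$$

The same argument applies with the two signs exchanged. Since $\sqrt2\rho<1$, both $\|U_\pm\|_4$ are at most $L_\gamma\|Y\|_4$. We conclude with (10). □

### 6.2. Proof of Theorem 3.1 (sufficiency) and Theorem 3.2

**A deterministic bound.** Set $\gamma'=(\gamma+1+\sqrt2)/2$. Let $m\in\mathcal M^d_{\rm ord}$, and let $\Delta$ be a symmetric matrix with

$$\|\Delta\|\le(1/\gamma-1/\gamma')/\log_2(2d).\tag{11}$$

Then $\Sigma'=\Sigma+\Delta$ belongs to $\mathcal B_{\rm op}(\gamma')$. Let $T'$ and $S'$ be given by the regressions of model $m$ under $\Sigma'$, and put $\Omega'=T'^*S'^{-1}T'$. We claim that

$$\|\Omega'-\Omega\|_F^2\le L_\gamma\mathcal K(\Omega;\Omega').\tag{12}$$

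The case $\Delta=0$, $d=p$ is (3).

Each window is a disjoint union of dyadic intervals, with at most two of each length. A mask that keeps at most one dyadic interval of a given length in each row extracts submatrices with disjoint rows and columns. It therefore contracts the operator norm. It follows that $\|\mathsf P_0A\|\le2\log_2(2d)\|A\|$ for every $A$.

Write $D=T'-T=F-E$, where $F=\mathsf P_0D$ and $E=\mathsf P_-T$. By Lemma 6.1,

$$\|E\|_4^2\le\sqrt2\gamma\|E\|_F\le\sqrt2\gamma\|D\|_F.$$

The normal equations read $\mathsf P_0(T\Sigma)=0$ and $\mathsf P_0(T'\Sigma')=0$. Hence

$$Y:=\mathsf P_0(D\Sigma')=-\mathsf P_0(T\Delta).$$

The first expression gives $\|Y\|_F\le\gamma'\|D\|_F$. The second, with (11), gives $\|Y\|\le L_\gamma$. Thus $\|Y\|_4^2\le\|Y\|\,\|Y\|_F\le L_\gamma\|D\|_F$.

Since $\mathsf P_0(F\Sigma')=Y+\mathsf P_0(E\Sigma')$, Lemma 6.2 applied to $\Sigma'$ bounds $\|F\|_4$ by $L_\gamma(\|Y\|_4+\|E\|_4)$. We obtain

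$$\|D\|_4^2\le L_\gamma\|D\|_F.\tag{13}$$

Now expand

$$\Omega'-\Omega=T^*(S'^{-1}-S^{-1})T+D^*S'^{-1}T+T^*S'^{-1}D+D^*S'^{-1}D.$$

All the $s_i$ and $s'_i$ lie in $[1/\gamma',\gamma']$. Using (13) for the last term, we get

$$\|\Omega'-\Omega\|_F^2\le L_\gamma(\|S'-S\|_F^2+\|D\|_F^2).$$

By (1) and (2), the right side is at most $L_\gamma\mathcal K(\Omega;\Omega')$. This proves (12).

**Passage to the sample.** We use the tapering device of Cai, Zhang and Zhou [2]. For an interval $J\subset\mathbb Z$, let $\Delta_J$ equal $\widehat\Sigma-\Sigma$ on the entries indexed by $J\times J$, and zero elsewhere. Define

$$\Delta=\frac1d\Big(\sum_{|J|=2d}\Delta_J-\sum_{|J|=d}\Delta_J\Big).$$

Then $\Sigma+\Delta$ agrees with $\widehat\Sigma$ on the band $|i-j|\le d$, so $\Omega'=\widehat\Omega_m$ for every $m\in\mathcal M^d_{\rm ord}$. Grouping the intervals into disjoint families gives $\|\Delta\|\le3\max_{|J|=2d}\|\Delta_J\|$.

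For $r\le n$, the singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ ([3], Theorem II.13). Take $t^2=14\log(np)$ and a union bound over at most $p$ maximal intervals. Under (4), we get

$$\|\Delta\|\le9\gamma(\sqrt{2d}+t)/\sqrt n$$

with probability at least $1-2(np)^{-6}$. If $\eta(\gamma)$ is small enough, (11) holds on this event, and (5) follows.

For (6), let $C_i$ be the principal submatrix of $\widehat\Sigma$ on $\{1\vee(i-d),\dots,i\}$. For every $m$,

$$\|\widehat\Omega_m\|_F\le\operatorname{tr}\widehat\Omega_m\le\sum_i\|C_i^{-1}\|\le\sum_i\operatorname{tr}C_i^{-1}.$$

Each diagonal entry of $C_i^{-1}$ is distributed as $an/\chi^2(N)$, with $a\le\gamma$ and $N\ge n-d$. For small $\eta(\gamma)$, we have $N\ge n/2\ge10$, so its fourth moment is at most $L_\gamma$. Hence $\mathbb E\max_m\|\widehat\Omega_m-\Omega\|_F^4\le L_\gamma(np)^4$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $L_\gamma/(np)$ to the risk. □

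### 6.3. Proof of Corollary 3.3

For the ordered collection, Theorem 4.4 of [11] gives the following. If $d/n$ is smaller than a constant depending on $K$, and $n\ge n_0(K)$, then

$$\mathbb E[\mathcal K(\Omega;\widetilde\Omega)]\le L_K\inf_m\Big[\mathcal K(\Omega;\Omega_m)+\frac{p+|m|}n\Big]+L_Kn^{5/2}[p+\mathcal K(\Omega;I)]e^{-n/L_K}.$$

The last term is at most $L_{K,\gamma}\,p/n$, and (4) holds for large $n$. The first claim follows from (6).

On the ellipsoid, apply (1) with $S'=S$ and with $T'$ equal to $T$ cut to bandwidth $k$. This gives

$$\mathcal K(\Omega;\Omega_k)\le\gamma^2pR^2k^{-2s}/2.\tag{14}$$

It remains to choose $k=d\wedge\lceil n^{1/(2s+1)}\rceil$. □

### 6.4. Proof of Theorem 4.1

The proof rests on the following lemma, proved in Section 6.5.

**Lemma 6.3.** *Let $Z$ be a real lower triangular matrix of size at most $k$, with unit diagonal. Assume that $G=\operatorname{Re}Z$ is positive definite and that $|\arg x^*Zx|\le\alpha$ for every nonzero complex vector $x$. Then $\delta:=-\log\det G$ lies in $[0,k\log(1/\cos\alpha)]$, and*

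$$\varphi_j(G)\le L_\theta(1+\delta/j)^\theta\qquad\text{for all }j.$$

Set $W=S_k^{-1/2}T_k$, with rows $w_i$. Then $\Omega_k=W^*W$, and $W\Sigma W^*$ has unit diagonal. For $b\ge0$, let $W_b$ gather the rows with index in $(bk,(b+1)k]$. Put $G_b=W_b\Sigma W_b^*$ and $\delta_b=-\log\det G_b$. By Fischer's determinant inequality,

$$\sum_b\delta_b\le-\log\det(W\Sigma W^*)=2\mathcal K_k.\tag{15}$$

Let $P$ project on the coordinates larger than $bk$, and let $Q=I-P$. We check that Lemma 6.3 applies to

$$Z=W_b(P\Sigma+\Sigma Q)W_b^*.$$

First, $\operatorname{Re}Z=G_b$, so $Z$ has unit diagonal. Next, take $i<j$ in the block. The vector $w_iP$ is supported in $m_j$, and $w_jQ$ is supported in $m_i$. The normal equations give $w_iP\Sigma w_j^*=w_i\Sigma Qw_j^*=0$. Thus $Z$ is lower triangular.

Finally, for a complex vector $x\ne0$, write

$$x^*(P\Sigma+\Sigma Q)x=a+2\omega,\qquad a=x^*(P\Sigma P+Q\Sigma Q)x,\qquad\omega=x^*P\Sigma Qx.$$

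Rotating the phase of $Qx$ shows that both $a\pm2|\omega|$ lie between $\|x\|^2/\gamma$ and $\gamma\|x\|^2$. Therefore $2|\omega|\le a\sin\alpha$, which implies $|\arg(a+2\omega)|\le\alpha$.

Let $L_1$ be the constant of Lemma 6.3. For $y>0$, at most $\lfloor\delta_b/y\rfloor$ eigenvalues of $G_b$ exceed $L_1(1+y)^\theta$. We have $W_bW_b^*\preceq\gamma G_b$, and the matrices $W_b^*W_b$ with $b$ of a given parity have disjoint supports. By Weyl's inequality, at most $\sum_b\lfloor\delta_b/y\rfloor$ eigenvalues of $\Omega_k=\sum_bW_b^*W_b$ exceed $2\gamma L_1(1+y)^\theta$.

This count is zero for $y=2k\log(1/\cos\alpha)$. By (15), it is less than $j$ for $y=3\mathcal K_k/j$. This proves (7), the case $\mathcal K_k=0$ being trivial.

For (8), let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma^{1/2}\Omega_k\Sigma^{1/2}$. Then $\|\Omega_k-\Omega\|_F^2\le\gamma^2\sum_j(\lambda_j-1)^2$ and $\lambda_j\le\gamma\varphi_j(\Omega_k)$. By (1) and (2), the $\lambda_j\le2$ contribute at most $8\mathcal K_k$ to the sum, and at most $8\mathcal K_k$ eigenvalues exceed $2$. By (7), the latter contribute at most

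$$L_\gamma\sum_{j\le8\mathcal K_k}\Big[1+\Big(k\wedge\frac{\mathcal K_k}j\Big)\Big]^{2\theta}\le L_\gamma\mathcal K_k\Lambda(k\wedge\mathcal K_k).\qquad\square$$

### 6.5. Proof of Lemma 6.3

The lemma is a matrix analogue of the Kolmogorov–Zygmund estimates for analytic functions with values in a sector. Step 3 is a form of Matsaev's weak type inequality (see [6]). The idea is to test $Z-I$ against a triangular matrix adapted to the complementary sector. In this proof, all constants depend only on $\theta$.

We use von Neumann's inequality [13] in half-plane form. Let $\operatorname{Re}A\succeq0$, and let $\phi$ be analytic on $\{\operatorname{Re}\zeta>-1\}$. Then $\|\phi(A)\|\le\sup_{\operatorname{Re}\zeta\ge0}|\phi(\zeta)|$. If $\operatorname{Re}\phi\ge0$ on $\{\operatorname{Re}\zeta\ge0\}$, then $\operatorname{Re}\phi(A)\succeq0$.

Write $\sigma_l(A)$ for the decreasing singular values, and $\Psi(A)=\sum_l\psi(\sigma_l(A))$. The inequality $\sigma_{2l-1}(A+B)\le\sigma_l(A)+\sigma_l(B)$ gives $\Psi(A+B)\le8[\Psi(A)+\Psi(B)]$.

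**Step 1: reduction to a positive matrix.** Write $Z=G^{1/2}(I+\mathrm i\tau M)G^{1/2}$. The matrix $M$ is Hermitian, with $\bar M=-M$ and $\|M\|\le1$. In particular, its spectrum is symmetric. Since $\det Z=1$,

$$\delta=\tfrac12\log\det(I+\tau^2M^2).$$

This gives the stated range of $\delta$, and also $\|M\|_F^2\le L\delta$.

Set $N=G^{1/2}(I+M)G^{1/2}\succeq0$. Then $G=(N+\bar N)/2$ and

$$2\cos\alpha\,(Z-I)=e^{\mathrm i\alpha}(N-I)+e^{-\mathrm i\alpha}(\bar N-I).\tag{16}$$

Both $G$ and $N'=(G+N)/2$ are positive definite with unit diagonal. Moreover,

$$-\log\det N'=\delta-\tfrac12\log\det(I-M^2/4)\le L\delta.$$

By (2), $\Psi(G-I)+\Psi(N'-I)\le L\delta$. Hence $\Psi(N-I)\le L\delta$.

**Step 2: the test matrix.** Fix $j$, and suppose that $t:=\varphi_j(N)-1$ is positive. Let $E$ be the orthogonal projector on $j$ leading eigenvectors of $N$. Let $A$ be the real lower triangular matrix with $\operatorname{Re}A=E+\bar E$. It satisfies $\operatorname{tr}A=2j$ and $\|A\|_F^2\le8j$.

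For $\nu\ge1$ and $\beta=1-\theta$, define

$$V=(I+\nu A)^\beta-I,\qquad U=\operatorname{Re}(e^{\mathrm i\alpha}V).$$

The matrix $V$ is real and lower triangular, so $\operatorname{tr}[V(Z-I)]=0$. By (16), $\operatorname{tr}[U(N-I)]=0$.

Since $\alpha+\beta\pi/2=\pi/2$, the function $e^{\mathrm i\alpha}(1+\zeta)^\beta$ has nonnegative real part. Thus $U\succeq-I$. We also have $N-I\succeq-I$. Splitting both matrices into positive and negative parts gives

$$\operatorname{tr}[U_+(N-I)_+]\le\operatorname{tr}[U_+(N-I)_-]+\operatorname{tr}[U_-(N-I)_+].$$

Now use $\operatorname{tr}(BC)\le\sum_l\sigma_l(B)\sigma_l(C)$, together with $ab\le\psi(a)+\psi(b)$ for $a,b\ge0$ with $a\wedge b\le1$. The right side is at most $\Psi(U)+\Psi(N-I)$. Since $(N-I)_+\succeq tE$, we obtain

$$t\operatorname{tr}(UE)\le L[\Psi(V)+\delta].\tag{17}$$

**Step 3: $\Psi(V)\le L\nu j$.** Set $B=\nu A$ and $a_l=\sigma_l(B)$. For $\operatorname{Re}\zeta\ge0$ and $\mu\ge1$,

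$$|(1+\zeta)^\beta-1|\le|\zeta|\qquad\text{and}\qquad|(1+\zeta)^\beta-1|\le2\mu^\beta|1+\zeta/\mu|.$$

Von Neumann's inequality, applied to the two quotients, gives $\sigma_l(V)\le a_l$ and $\sigma_l(V)\le2\mu^\beta(1+a_l/\mu)$. Taking $\mu=a_l$ when $a_l\ge1$, we get

$$\Psi(V)\le4\sum_l(a_l^2\wedge a_l^\beta)\le40\int_1^\infty\mu^{\beta-1}\sum_l\frac{a_l^2}{\mu^2+a_l^2}\,d\mu.\tag{18}$$

For the second inequality, restrict the $l$-th integral to $[a_l\vee1,2(a_l\vee1)]$.

Let $C=B(\mu+B)^{-1}$. We have

$$\operatorname{Re}C-C^*C=\mu(\mu+B^*)^{-1}(\operatorname{Re}B)(\mu+B)^{-1}\succeq0.$$

Since $B$ is triangular with nonnegative diagonal, $\|C\|_F^2\le\operatorname{tr}C\le\operatorname{tr}B/\mu=2\nu j/\mu$. Also $(\mu+B)^*(\mu+B)\preceq2(\mu^2+B^*B)$. Therefore

$$\sum_l\frac{a_l^2}{\mu^2+a_l^2}\le2\|C\|_F^2\le\frac{4\nu j}\mu.$$

As $\beta<1$, (18) gives the claim.

**Step 4: $\operatorname{tr}(UE)\ge j\nu^\beta/L$ for $\nu\ge\nu_0(\theta)$.** For $\operatorname{Re}z>-1$, we have $\operatorname{Re}(A+zE)\succeq0$. Hence

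$$u(z)=\operatorname{Re}\operatorname{tr}\big[e^{\mathrm i\alpha}E(I+\nu A+\nu zE)^\beta\big]$$

is harmonic and nonnegative on this half-plane. Harnack's inequality gives $u(0)\ge u(x)/(1+x)$ for real $x>0$.

Set $B_0=I+\nu xE$ and $B_1=B_0+\nu A$. The integral formula for fractional powers reads

$$B_1^\beta-B_0^\beta=\frac{\sin\pi\beta}\pi\int_0^\infty\lambda^\beta(\lambda+B_0)^{-1}\nu A(\lambda+B_1)^{-1}d\lambda.$$

Here $E(\lambda+B_0)^{-1}=E/(\lambda+1+\nu x)$ and $\|(\lambda+B_1)^{-1}\|\le1/\lambda$. It follows that

$$\big|\operatorname{tr}[E(B_1^\beta-B_0^\beta)]\big|\le\sqrt8\,j\nu(1+\nu x)^{\beta-1}.$$

Thus $u(x)\ge j(1+\nu x)^\beta(\cos\alpha-\sqrt8/x)$. Choosing $x=6/\cos\alpha$ gives $u(0)\ge j\nu^\beta/L$. The claim follows because $\operatorname{tr}(UE)=u(0)-j\cos\alpha$.

**Conclusion.** By (17) and Steps 3 and 4, $tj\nu^\beta\le L(\nu j+\delta)$. Taking $\nu=\nu_0\vee(\delta/j)$ yields $\varphi_j(N)\le L(1+\delta/j)^\theta$, a bound that is trivial when $t\le0$. Since $N$ and $\bar N$ have the same spectrum, Weyl's inequality gives $\varphi_j(G)\le\varphi_{\lceil j/2\rceil}(N)$. □

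## 7. Proofs of the lower bounds

### 7.1. Proof of Proposition 4.2

The link between the argument of an analytic function and a correlation bound is that of Helson and Szegő [7]. Fejér means of powers of $1-z$ also appear in Denisov's construction [4].

**Auxiliary polynomials.** Let $h$ be the Fejér mean of degree $\ell$ of $(1-z)^{-\theta/2}$. It has real coefficients, and $h(0)=1$. On the unit disc, $(1-z)^{-\theta/2}$ has argument in $[-\alpha/2,\alpha/2]$ and real part bounded away from zero. The Fejér kernel is positive, so $h$ has the same two properties on the closed disc. The kernel also gives mass at least $1/L$ to $[-1/\ell,1/\ell]$, whence

$$|h(e^{\mathrm it})|^2\ge(|t|+1/\ell)^{-\theta}/L.\tag{19}$$

On the unit circle, set $b=\bar h/h-\cos\alpha$. Its Fourier coefficients $\widehat b(j)$ are real. Since $|e^{\mathrm i\phi}-\cos\alpha|\le\sin\alpha$ for $|\phi|\le\alpha$, we have $|b|\le\rho$.

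Choose $\sigma>0$ so that $\sigma/|h|^2$ has mean one on the circle. Let $F$ be the analytic function with this real part on the circle and with $F(0)=1$. The identity $hF=2\sigma/\bar h-h\bar F$ shows that $hF$ is a polynomial of degree at most $\ell$. Define the real polynomials

$$u=h(1+F)/2=\sum_lu_lz^l,\qquad v=h(1-F)/2=\sum_lv_lz^l.$$

They satisfy $u_0=1$, $v_0=0$ and $u+v=h$. On the circle, $u\bar h-h\bar v=\sigma$. Consequently,

$$u-\bar b\bar v=\sigma/\bar h+\bar v\cos\alpha,\qquad\bar v-bu=-\sigma/h+u\cos\alpha.\tag{20}$$

The first function has no positive frequencies, and the second has no negative frequencies.

**The covariance matrix.** For $1\le i\le4\ell$, consider the groups of $g$ indices

$$I_i=\big((2i-2)g,(2i-1)g\big],\qquad J_i=k+\big((2i-1)g,2ig\big].$$

Let $e_i=g^{-1/2}\mathbf 1_{I_i}$ and $e'_i=g^{-1/2}\mathbf 1_{J_i}$. These vectors are orthonormal in $\mathbb R^{2k}$. Define

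$$\Sigma=\frac1{\cos\alpha}\Big[I-\sum_{i,j}\widehat b(i-j)\big(e_i'e_j^*+e_je_i'^*\big)\Big].$$

The Toeplitz matrix $(\widehat b(i-j))$ has norm at most $\rho$. Since $(1\pm\rho)/\cos\alpha=\gamma^{\pm1}$, we get $\Omega\in\mathcal B_{\rm op}(\gamma)$. Moreover,

$$\mathcal K_k\le\mathcal K(\Omega;\cos\alpha\cdot I)\le4\ell\log(1/\cos\alpha).$$

The off-diagonal part of each column of $\Sigma$ has Euclidean norm at most $\tau/\sqrt g$. By the normal equations, the off-diagonal part of each row of $T$ has norm at most $\gamma\tau/\sqrt g$.

**The residuals.** Set $x_j=e_j^*X$ and $y_j=e_j'^*X$. Let $\mathcal F_i$ be the span of $(x_j)_{j>i}$ and $(y_j)_{j<i}$. For $\ell<i\le3\ell$, define

$$\xi_i=r_i^*X,\qquad r_i=\sum_{l=0}^\ell\big(u_le'_{i-l}+v_le_{i+l}\big).$$

Let $l\ge1$. Up to the factor $1/\cos\alpha$, $\operatorname{Cov}(\xi_i,y_{i-l})$ is the coefficient of $z^l$ in $u-\bar b\bar v$. Likewise, $\operatorname{Cov}(\xi_i,x_{i+l})$ is the coefficient of $z^{-l}$ in $\bar v-bu$. Both vanish by (20). Hence $\xi_i$ is the residual of $y_i$ given $\mathcal F_i$, and $\operatorname{Var}\xi_i\le\gamma$.

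Consider the window of length $k$ of an index in $J_i$. It contains all the groups $I_j$ with $j>i$ and $J_j$ with $j<i$, and it meets no $I_j$ with $j\le i$. The ungrouped coordinates, and the contrasts inside those complete groups, are independent of $\mathcal F_i$ and $X_{J_i}$.

The normalized residuals $w_aX$, $a\in J_i$, of the $k$-banded model are therefore obtained by orthonormalizing $X_{J_i}$ against $\mathcal F_i$. They are orthonormal, and their span contains $\xi_i$. The Cauchy–Schwarz inequality gives $r_ir_i^*\preceq\gamma\sum_{a\in J_i}w_a^*w_a$. Summing over $i$,

$$\Omega_k\succeq\gamma^{-1}\sum_{\ell<i\le3\ell}r_ir_i^*.\tag{21}$$

**The eigenvalues.** For $c(z)=\sum_{\ell<i\le3\ell}c_iz^i$, Parseval's identity gives

$$\Big\|\sum_ic_ir_i\Big\|^2=\int(|u|^2+|v|^2)|c|^2\ge\frac12\int|h|^2|c|^2,$$

where the integrals are taken over the circle with normalized measure.

Fix $j\le\ell$ and set $q=\lfloor\ell/j\rfloor$. Consider the $j$-dimensional space of polynomials

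$$c(z)=z^{\ell+1}(1+z+\dots+z^{q-1})P(z^q),\qquad\deg P<j.$$

On the arc $|t|\le\pi/q$, the middle factor has modulus at least $2q/\pi$, and $z^q$ covers the circle once. This arc thus carries at least a fraction $4/\pi^2$ of $\int|c|^2$. By (19), $\int|h|^2|c|^2\ge q^\theta\int|c|^2/L$.

By the min-max principle, the $j$-th eigenvalue of the Gram matrix of the $r_i$ is at least $(\ell/j)^\theta/L$. With (21), this gives the announced bound on $\varphi_j(\Omega_k)$.

The first inequality in (9) follows from $\Omega_k-\Omega\succeq\Omega_k-\gamma I$. For the second, sum $(\ell/j)^{2\theta}$ over the range $j\le\ell/L_\gamma$, on which $\varphi_j(\Omega_k)\ge2\gamma$. □

### 7.2. Proof of Theorem 4.4

Let $\mathcal R_n(k)$ be the supremum in the definition of $\mathcal R_n$. In this proof, constants depend on $(s,R,\gamma)$.

**Bias.** The regression of $X_i$ on its window is a Gaussian linear model. Its estimated coefficients are unbiased and independent of $\widehat s_{i,m_i}$. Moreover,

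$$\mathbb E\big[1/\widehat s_{i,m_i}\big]=\frac n{(n-k_i-2)\,S_k[i,i]}.$$

Hence $\mathbb E\widehat\Omega_k\succeq\Omega_k$. By Jensen's inequality,

$$\mathbb E\|\widehat\Omega_k-\Omega\|_F^2\ge\|\mathbb E\widehat\Omega_k-\Omega\|_F^2\ge\sum_j(\varphi_j(\Omega_k)-\gamma)_+^2.$$

Take $g=\lceil\gamma^2\tau^2(2k)^{2s}/R^2\rceil$ and $\ell=\lfloor k/(8g)\rfloor$. For $k$ at least some constant $k_0$, we have $\ell\ge\ell_0(\gamma)$ and $\ell\asymp k^{1-2s}$.

Let $\Omega$ be block diagonal, with $\lfloor p/(2k)\rfloor$ copies of the matrix of Section 7.1, followed by an identity block. The row bound on $T$ places it in $\mathcal E(s,R)\cap\mathcal B_{\rm op}(\gamma)$. Banding acts separately on independent blocks, so (9) gives

$$\mathcal R_n(k)\gtrsim k^{-2s}\Lambda(k^{1-2s})\qquad\text{for }k\ge k_0.\tag{22}$$

For $k<k_0$, take $S=I$, and let $T-I$ equal a small constant on the $k_0$-th subdiagonal and zero elsewhere. Then $\Omega$ equals this constant on that subdiagonal, where $\widehat\Omega_k$ vanishes. Thus $\mathcal R_n(k)\gtrsim1$.

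**Variance.** Take $\Omega=I$ and set $N=\sum_i(k_i+1)\ge pk/2$. Since $\operatorname{tr}(\widehat\Omega_k\widehat\Sigma)=p$,

$$\mathbb E\operatorname{tr}[(\widehat\Omega_k-I)(I-\widehat\Sigma)]=\mathbb E\operatorname{tr}\widehat\Omega_k-p\ge\sum_i\frac{k_i+2}{n-k_i-2}\ge\frac Nn.$$

Only the band $|i-j|\le k$ of $I-\widehat\Sigma$ enters this trace, and its expected squared Frobenius norm is $2N/n$. By the Cauchy–Schwarz inequality, $\mathbb E\|\widehat\Omega_k-I\|_F^2\ge N/(2n)$. Hence $\mathcal R_n(k)\ge k/(4n)$.

**Conclusion.** Combining this with (22), we get

$$\mathcal R_n\gtrsim1\wedge\min_{k\ge k_0}\big[k^{-2s}\Lambda(k^{1-2s})+k/n\big].$$

In the three cases, the first term in the bracket is of order $k^{-2s}$, $k^{-2s}\log k$ and $k^{2\theta(1-2s)-1}$, respectively. Minimizing over $k$ gives the three lower bounds.

For the upper bound in case 1, take $d=k=\lceil n^{1/(2s+1)}\rceil$. For $k\le n/2$ and $n\ge8$, Proposition 4.1 and Corollary 4.2 of [11] give

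$$\mathbb E[\mathcal K(\Omega;\widehat\Omega_k)]\le\mathcal K(\Omega;\Omega_k)+Lp(k+1)/n.$$

Condition (4) holds for large $n$, and we conclude with (6) and (14). □
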